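# Connectivity Windows for Planar Symmetric Patterns

Claude

*Autonomous unpublished manuscript*

## Abstract

A periodic pattern must be connected if it is to be cut from one sheet, and symmetric design methods check this inside a small supercell. However, a connected pattern may join two nearby points only by a long detour, which the supercell cannot see. We determine the window needed to recognize every connected mask of resolution $N$. It is bounded for seven planar groups and grows linearly for seven others. For $p3$, $p4$ and $p6$, its radius is $\log_\beta N+O(1)$ periods, with $\beta=(3+\sqrt5)/2$, $1+\sqrt2$ and $\sqrt2+\sqrt3$ respectively. The largest isolated component obeys the same laws. We also classify all crystallographic groups in higher dimensions, where the logarithmic regime disappears. As applications, we find the asymptotic maximal diameter of a polyomino fundamental domain for $p4$, and lower the best known exponents for level lines of rotationally symmetric bilayer potentials from $5$ and $3$ to $1$.

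## 1 Introduction

Paper-cuttings, ornamental screens and lattice materials must be symmetric and must also hold together. Symmetry can be imposed on a single cell, whereas connectivity is a property of the whole pattern.

Lin et al. (2026) generate masks with prescribed planar symmetry and promote connectivity by solving a heat equation on a $2\times2$ supercell. They prove that their supercell condition is sufficient for connectivity. However, it is not necessary. This raises a converse question: *how large a window is needed to recognize every connected mask, and how does the answer depend on the symmetry group?*

We answer this question for every crystallographic group. Mirrors in enough directions keep all detours bounded. Without them, a pattern can usually spiral for as long as the resolution allows. Exactly three groups, in all dimensions, lie between these behaviors. Under $p3$, $p4$ or $p6$, detours can be arbitrarily long, but each additional period of detour multiplies the required resolution by a fixed algebraic number.

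The closest earlier estimates for these three groups concern bounded components and are of square-root order (Maltsev, 2026a; 2026b). We replace the square root by a logarithm and determine its coefficient. The upper bound comes from contracting the pattern by a quasiconformal map that commutes with the group. The matching examples come from stirring a fixed pattern along a hyperbolic geodesic.

**Organization.** Section 2 fixes notation, Section 3 states the classification, and Section 4 computes its constants. Section 5 gives two applications. Appendix A discusses earlier work, and Appendices B–E contain the proofs.

## 2 Preliminaries

**Groups.** Let $G$ be a crystallographic group of $\mathbb R^n$, $n\ge2$, with translation lattice $\Lambda$. We scale so that the shortest nonzero vector of $\Lambda$ has length $1$, and call this length a *period*. A *mirror* is the fixed hyperplane of a reflection.

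We call $p3$, $p4$ and $p6$ the **triangle groups**. They act on $\mathbb C$ with generators $z\mapsto z+1$ and $z\mapsto\zeta z$, where $\zeta=e^{2\pi i/k}$ and $k=3,4,6$, so $\Lambda=\mathbb Z[\zeta]$. Let $V$ be the set of rotation centers. The quotient $\pi:\mathbb C\to\Sigma=\mathbb C/G$ is a sphere with three cone points. Put
$$\beta_{p3}=\frac{3+\sqrt5}{2},\qquad \beta_{p4}=1+\sqrt2,\qquad \beta_{p6}=\sqrt2+\sqrt3 .$$

**Masks.** For each integer $N\ge1$, fix a $G$-invariant face-to-face tiling by convex polytopes, called *pixels*. We require three properties:

- After dilation by $N$, the pixels have shapes from one finite list.
- $G$ acts freely on the pixels.
- In the plane, rotation centers are vertices.

Edgewise subdivision of a barycentrically subdivided Dirichlet tiling gives such a family. For $p4$, so do squares of side $1/(2N)$. Constants $c,C>0$ and implied constants depend only on $G$ and this family. Let $\varepsilon_N\asymp1/N$ be the largest pixel diameter.

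A **mask** $S$ is the interior of a nonempty $G$-invariant union of pixels. Its *dual graph* $\mathcal G(S)\subset S$ joins the barycenters of adjacent pixels through the barycenter of their common facet. Components of $S$ correspond to components of $\mathcal G(S)$. Disjoint subcomplexes of the barycentric subdivision are at distance at least $c/N$. In particular, this holds for $\mathcal G(S)$ and $\partial S$.

**Margins and islands.** The **margin** of a connected mask $S$ is the infimum of all $r$ such that any $x,y\in S$ are joined by a path in $S$ staying within distance $r$ of the segment $[x,y]$. If a convex sheet is cut from $S$, all material farther than the margin from its edge lies in one piece. An **island** is a bounded component of a mask. Let $R_G(N)$ be the largest margin and $I_G(N)$ the largest island diameter at resolution $N$.

**Rasterization.** For a nonempty closed invariant set $X$, let $S_N(X)$ be the interior of the union of the pixels meeting $X$. This mask contains $X$, lies within $\varepsilon_N$ of $X$, and is connected if $X$ is.

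Suppose that $X=H\cup J\cup Y$ and $\operatorname{dist}(H,Y)>2\varepsilon_N$. The closed $\varepsilon_N$-neighborhoods of $H$ and $Y$ are then disjoint. This gives the **bottleneck property**: a path in $S_N(X)$ starting in $H$ stays within $\varepsilon_N$ of $H$ until it comes within $\varepsilon_N$ of $J$. If $J$ is empty and $H$ is a continuum (a compact connected set), then $H$ lies in an island.

## 3 Connectivity Windows

### 3.1 Supercell Tests

Let $\Omega$ be the closed $2\times\dots\times2$ supercell of a fixed lattice basis. A mask $S$ passes the *window test with padding $r$* if $S\cap\Omega$ lies in one path component of $\{x\in S:\operatorname{dist}(x,\Omega)\le r\}$.

The condition of Lin et al. (2026, Appendix E) is that, in lattice coordinates, every component of $S\cap[0,2)^2$ meets the left or bottom side of $[0,1)^2$. Both tests are governed by the margin.

**Proposition 3.1.** *(a) A connected mask of margin less than $r$ passes the window test with padding $r$. A mask that passes is connected and has margin at most $r+C$.*

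*(b) A mask satisfying the condition of Lin et al. has margin at most $C$.*

The least padding that recognizes all connected masks is therefore $R_G(N)+O(1)$.

**Example 3.2 (Long detours for $p1$).** Take the bars $\mathbb R\times[j,j+\frac12]$, $j\in\mathbb Z$. Join consecutive bars by thin parallel bridges, one per period, each running a horizontal distance $m$. Neighboring bridges are about $1/(2m)$ apart, so resolution $Cm$ suffices. Their midpoints are one period apart, but a path between these midpoints must travel about $m/2$ periods to reach a bar.

A quarter-turn would make these bridges cross their own images. Three questions follow. (i) **Boundedness:** which groups exclude long detours? (ii) **Growth:** how long can detours be for the other groups? (iii) **Dimension:** which of these phenomena are specific to the plane?

### 3.2 Three Regimes in the Plane

**Theorem 3.3.** *For a planar group $G$, both $R_G(N)$ and $I_G(N)$ have the following growth as $N\to\infty$.*

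| $G$ | Growth |
|---|---|
| $p2mm,\ c2mm,\ p4mm,\ p4gm,\ p3m1,\ p31m,\ p6mm$ | $O(1)$ |
| $p3,\ p4,\ p6$ | $\log_{\beta_G}N+O(1)$ |
| $p1,\ p2,\ pm,\ pg,\ cm,\ p2mg,\ p2gg$ | $\Theta(N)$ |

The island bound in the middle row is a case of an estimate that involves no grid.

**Theorem 3.4.** *Let $G$ be a triangle group and $O$ a bounded component of a $G$-invariant open set. If a continuum $Q\subset O$ satisfies $\operatorname{dist}(Q,\partial O)\ge\varepsilon$, where $0<\varepsilon\le1$, then*
$$\operatorname{diam}Q\le\log_{\beta_G}(1/\varepsilon)+C .$$

### 3.3 Classification in $\mathbb R^n$

In higher dimensions, a strand can pass its rotated images without meeting them, so only mirrors matter.

**Theorem 3.5.** *Let $n\ge3$. If the normals of the mirrors of $G$ span $\mathbb R^n$, then $R_G(N)$ and $I_G(N)$ are bounded. Otherwise, both are $\Theta(N^{n-1})$.*

## 4 Computation of Constants

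Let $G$ be a triangle group, and let $d_V$ be the distance in the complete conformal metric of curvature $-1$ on $\mathbb C\setminus V$. Set $\omega_G=\sqrt3$ for $p3$ and $\omega_G=2$ for $p4$ and $p6$. Put
$$\sigma_G=2\omega_G\log\beta_G .$$

**Proposition 4.1.** *For all $x,y\notin V$, we have $d_V(x,y)\ge\sigma_G|x-y|-C$. Moreover, some hyperbolic geodesic is invariant under a nonzero translation $v\in\Lambda$, which advances it by the length $\sigma_G|v|$.*

The computation uses the affine reflection supergroup $W_a=p3m1$, $p4mm$ or $p6mm$. Its mirrors cut the plane into triangles, called *alcoves*, with vertex set $V$. Its reflections are isometries of $d_V$. Hence the alcoves are ideal triangles, and they lift to the Farey tessellation of the upper half-plane.

Take a mirror direction of $W_a$ as horizontal, and let $w'$ be the spacing of the horizontal mirrors. By *vertical lines* we mean the vertical mirrors for $p4$ and $p6$, and the verticals through $V$ for $p3$. They are symmetry lines of $V$. Let $w$ be their spacing.

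Let $\gamma$ be the periodic geodesic homotopic to a horizontal line just above a mirror. By symmetry, it crosses each vertical line once and orthogonally. Let $D$ be its length between consecutive vertical lines, and $\delta$ its distance from the mirror.

Lift an edge of the mirror to $(0,\infty)$. Turning about a center of order $k$ to the next edge is given by $M_k=\begin{pmatrix}k&-1\\1&0\end{pmatrix}$. Multiplying these matrices along a stretch of Euclidean length $2w$ gives a translation $\begin{pmatrix}a&b\\c&d\end{pmatrix}$ along a lift of $\gamma$. With $t=a+d$, the endpoints of its axis are $(a-d\pm\sqrt{t^2-4})/(2c)$. Therefore
$$2\cosh D=t,\qquad \cosh^2\delta=\min\frac{(a-d)^2}{t^2-4},$$
where the minimum is over the starting edge. Put $A=D/w$ and $B=2\log(\cosh\delta)/w'$. The five types of mirror direction give the following data, with decimals rounded.

| $G$ | Orders | $w$ | $w'$ | $t$ | $\cosh^2\delta$ | $A$ | $B$ | $\theta_0$ | $A\cos\theta_0+B\sin\theta_0$ |
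|---|---|---|---|---|---|---|---|---|---|
| $p3$ | 3 | $1/(2\sqrt3)$ | $1/2$ | 3 | $9/5$ | 3.3339 | 1.1756 | $30^\circ$ | 3.475 |
| $p4$ | 4, 2 | $1/2$ | $1/2$ | 6 | $2$ | 3.5255 | 1.3863 | $30^\circ$ | 3.746 |
| $p4$ | 4, 4 | $1/\sqrt2$ | $1/\sqrt2$ | 14 | $4/3$ | 3.7249 | 0.4068 | $15^\circ$ | 3.703 |
| $p6$ | 6, 2 | $1/2$ | $\sqrt3/2$ | 10 | $3/2$ | 4.5849 | 0.4682 | $10^\circ$ | 4.597 |
| $p6$ | 6, 3, 2, 3 | $\sqrt3/2$ | $1/2$ | 62 | $27/20$ | 4.7653 | 0.6002 | $20^\circ$ | 4.683 |

In the first row for each group, $A=\sigma_G$ exactly. Appendix B uses the last two columns to show that no other direction is cheaper.

## 5 Applications

### 5.1 Long Polyominoes

A polyomino with $m$ unit squares can have diameter about $m$ and still be a fundamental domain for $p1$. Quarter-turns force it to be much shorter.

**Corollary 5.1.** *A polyomino with $m$ unit squares that is a fundamental domain for a group of type $p4$ has diameter at most*
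$$\sqrt m\,\log_{1+\sqrt2}m+O(\sqrt m).$$
*For every perfect square $m$, this bound is attained up to $O(\sqrt m)$.*

### 5.2 Level Lines of Symmetric Potentials

**Corollary 5.2.** *Let $F$ be an $L$-Lipschitz function invariant under a triangle group $G$. There is a level $c_*$ such that, for $0<\Delta\le L$, every component of $\{|F-c_*|\ge\Delta\}$ has diameter at most $\log_{\beta_G}(L/\Delta)+C$.*

This estimate extends to superpositions of two incommensurate layers. In the next statement, constants may depend on the potential.

**Corollary 5.3.** *Let $F(z)=F_1(z)+F_2(\xi z+a)$, where $F_1,F_2$ are Lipschitz and invariant under a triangle group, $a\in\mathbb C$, and $\xi\in\mathbb C\setminus\mathbb Q(\zeta)$. There are a level $c_0$ and a sequence $\Delta_s\to0$ such that, whenever $|c-c_0|\ge\Delta_s$, every component of $\{F=c\}$ has diameter at most*
$$C\Delta_s^{-1}\log^2(1/\Delta_s).$$
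*For almost every $\xi\in\mathbb C$, the diameters are at most $|c-c_0|^{-1-o(1)}$ as $c\to c_0$.*

The previous exponents were $5$ in general and $3$ for potentials with finitely many harmonics (Maltsev, 2026b). Exponent $1$ was known under an additional reflection symmetry (Maltsev, 2025).

## 6 Conclusion

We determined the window needed to certify connectivity for every crystallographic group. A fixed window suffices exactly when the mirror normals span the space. For $p3$, $p4$ and $p6$, the window grows logarithmically and is determined up to an additive constant. For all remaining groups, it grows like $N^{n-1}$, with a leading constant that we have not determined.

## Appendix A. Background

**Periodic connectivity.** Connectivity of a periodic graph can be decided from its finite quotient if the edges carry translation labels (Cohen and Megiddo, 1991). Our question concerns procedures that see only a cropped window, as in Lin et al. (2026), and physical sheets cut from a pattern. Fukuda et al. (2010) construct and enumerate polyominoes and polyiamonds that are fundamental domains for the triangle groups.

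**Bounded components.** For fourfold symmetry, Maltsev (2026a, Lemma 2.3) proves the bound $O(\sqrt{L/\Delta})$ in the setting of Corollary 5.2. Maltsev (2026b, Proposition 2.2) obtains a square-root bound for potentials with finitely many harmonics. Maltsev (2025, Lemma 3.1) uses folding to obtain a uniform bound when threefold rotations and reflections are both present, so our bounded case extends a known argument. The periodic approximation scheme in the proof of Corollary 5.3 is also his. The new input there is Theorem 3.4.

**Hyperbolic and quasiconformal methods.** Bounding hyperbolic displacement by quasiconformal dilatation goes back to Teichmüller (see Ahlfors, 1966). Point-pushing maps and their stretch factors are studied by Kra (1981) and Dowdall (2010). For $p3$ and $p4$, the large-scale geometry of $d_V$ is the stable norm of a once-punctured torus (McShane and Rivin, 1995). Gaster (2021) computes its corners in the hexagonal case. We prove Proposition 4.1 directly, by an argument that also covers $p6$.

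## Appendix B. Hyperbolic Distance between Rotation Centers

We keep the notation of Section 4.

**Lemma B.1.** *Consecutive vertical lines are at hyperbolic distance $D$.*

*Proof.* The geodesic $\gamma$ gives the upper bound. For the lower bound, fold a path between the lines into one $w\times w'$ rectangle by reflections. The vertical sides of this rectangle share no puncture, so a shortest path between them exists, and it is a simple geodesic arc.

The interior of the rectangle contains at most one point of $V$. If there is one, it is a twofold center in the middle of the rectangle. Except in the row $(6,2)$, the vertical sides have no interior punctures. There is then only one homotopy class of simple arcs between them, up to the half-turn. The common perpendicular $\gamma$ is shortest in this class.

In the row $(6,2)$, no alcove with an edge on the left side equals or is adjacent to one with an edge on the right side. The arc therefore crosses at least three alcoves. It turns both left and right, since its end edges share no vertex. Record the turns by the matrices $\begin{pmatrix}1&0\\1&1\end{pmatrix}$ and $\begin{pmatrix}1&1\\0&1\end{pmatrix}$. Their product $\begin{pmatrix}a&b\\c&d\end{pmatrix}$ has $bc\ge2$. The end edges lift to $(0,\infty)$ and $(b/d,a/c)$, whose distance has hyperbolic cosine
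$$ad+bc=1+2bc\ge5=\cosh D.\qquad\square$$

**Lemma B.2.** *If $x-y$ has horizontal and vertical components $X$ and $Y$, then $d_V(x,y)\ge A|X|+B|Y|-C$.*

*Proof.* Between the vertical lines $\ell_j$ and $\ell_{j+1}$, define
$$\psi=jD+\min\{D,d_V(\cdot,\ell_j)\}.$$
By Lemma B.1, $\psi$ is continuous and $1$-Lipschitz for $d_V$, and it is an arclength parameter on $\gamma$. It is invariant under reflection in the horizontal mirrors, and $|\psi(x)-\psi(y)|\ge A|X|-2D$.

The geodesic $\gamma$ and its reflection bound a band around the mirror. There is such a band around every horizontal mirror, contained between the two neighboring mirrors. These bands have disjoint interiors, because disjoint simple closed curves on $(\mathbb C\setminus V)/\Lambda$ have equal or disjoint geodesic representatives. A path from $x$ to $y$ crosses at least $|Y|/w'-3$ bands.

Fold one crossing into the upper half of its band, which is simply connected. Use Fermi coordinates $(s,r)$ along $\gamma$, so that the metric is $\cosh^2r\,ds^2+dr^2$. The functions $\pm s\pm\log\cosh r$ have unit gradient, since $\cosh^{-2}r+\tanh^2r=1$.

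The folded path starts and ends at $r=0$ and touches the mirror, where $r\ge\delta$. Apply one of these functions before that point and another after it. This shows that the crossing has length at least $|\Delta\psi|+2\log\cosh\delta$, where $\Delta\psi$ is the change of $\psi$ along it. Every remaining piece of the path has length at least its own $|\Delta\psi|$. Summing proves the lemma. $\square$

*Proof of Proposition 4.1.* Every direction makes an angle $\theta\le\theta_0$ with a mirror direction from one of the rows for $G$. The function $A\cos\theta+B\sin\theta$ is concave on $[0,\theta_0]$. By the table, it is at least $\sigma_G$ at both endpoints. Lemma B.2 now gives the inequality. For the second assertion, take $\gamma$ from the first row for $G$ and a nonzero horizontal $v\in\Lambda$. $\square$

## Appendix C. The Logarithmic Regime

In this appendix $G$ is a triangle group, and we drop the subscripts on $\beta,\sigma,\omega$.

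### C.1 Quasiconformal Contraction

We use two classical results.

- If $\|\nu\|_\infty\le1$ and $|t|<1$, there is a unique quasiconformal homeomorphism $f_t$ of $\mathbb C$ with Beltrami coefficient $t\nu$ that fixes $0$ and $1$. Each $f_t(z)$ is holomorphic in $t$ (Ahlfors and Bers, 1960).
- Let an annulus have modulus $m$ and area $\alpha$ in a conformal metric. Then $m\ge d^2/\alpha$ and $1/m\ge\ell^2/\alpha$. Here $d$ is the distance between its boundary components, and $\ell$ is the infimum of the lengths of loops separating them (Ahlfors, 1966).

**Lemma C.1.** *Let $\mu$ be a $G$-invariant Beltrami differential with $\|\mu\|_\infty=(K-1)/(K+1)$, where $K>1$. There is a quasiconformal homeomorphism $f$ with coefficient $\mu$ that commutes with $G$. The displacement $u(z)=f(z)-z$ satisfies*
$$|u(x)-u(y)|\le\log_\beta\sqrt K+C\qquad(x,y\in\mathbb C).$$

*Proof.* Take $\nu=\mu/\|\mu\|_\infty$ and $f=f_{\|\mu\|_\infty}$. By invariance, $f_tgf_t^{-1}$ is conformal, and hence affine, for each $g\in G$.

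The conjugate of $z\mapsto z+1$ has no fixed point and sends $0$ to $1$, so it is the same translation. The conjugate of $z\mapsto\zeta z$ is multiplication by a $k$-th root of unity depending continuously on $t$, so it is the same rotation. Thus $f_t$ commutes with $G$. In particular, it fixes $V$ pointwise.

For $x\notin V$, the map $t\mapsto f_t(x)$ is holomorphic from the unit disc to $\mathbb C\setminus V$. The Schwarz–Pick lemma gives $d_V(x,f(x))\le\log K$. By Proposition 4.1,
$$|u(x)|\le\sigma^{-1}\log K+C .$$
For $p4$ and $p6$, we have $\sigma=4\log\beta$, and the triangle inequality finishes the proof.

For $p3$, consider $t\mapsto f_t(x)-f_t(y)$ instead. If $x-y\in\Lambda$, then $u(x)=u(y)$. Otherwise this map omits $\Lambda$, since $f_t$ is injective and commutes with $\Lambda$. The set $\Lambda$ is similar to $V$ with ratio $\sqrt3$. The same two results therefore give
$$|u(x)-u(y)|\le\sqrt3\,\sigma^{-1}\log K+C=\log_\beta\sqrt K+C.\qquad\square$$

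**Lemma C.2.** *Under the hypotheses of Theorem 3.4, there is a homeomorphism $f=\mathrm{id}+u$ commuting with $G$ such that*
$$\operatorname{diam}f(Q)\le2,\qquad \sup_{x,y}|u(x)-u(y)|\le\log_\beta(1/\varepsilon)+C .$$

*Proof.* Let $U\supset O$ be the union of the interiors of the Jordan curves in $O$. It is a bounded simply connected domain.

We claim that $gU\cap U=\varnothing$ whenever $gO\ne O$. Otherwise, a Jordan curve in $O$ and one in $gO$ are nested. One of these two components then lies inside a Jordan curve contained in the other. It has strictly smaller diameter, which is impossible because they are congruent.

The stabilizer of $U$ is finite, since $U$ is bounded. Hence $\pi(U)$ is an open disc containing at most one cone point, and $U$ is disjoint from its nonzero lattice translates.

The continua $\pi(Q)$ and $\Sigma\setminus\pi(U)$ are at flat distance at least $\varepsilon$, and $\Sigma$ has area less than $1$. The annulus between them therefore has modulus at least $\varepsilon^2$. Choose an essential subannulus $\mathcal A$ of modulus $\varepsilon^2/2$ that contains no cone point. A component $\widetilde{\mathcal A}\subset U$ of its preimage surrounds $Q$ and covers $\mathcal A$ with degree at most $6$.

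Put $K=2/\varepsilon^2$. In a conformal coordinate making $\mathcal A$ round, take the Beltrami differential of $z\mapsto z|z|^{K-1}$. Extend it by zero, pull it back to $\mathbb C$, and apply Lemma C.1. This gives $f$ and the bound on $u$.

The annulus $f(\widetilde{\mathcal A})$ has modulus $K\operatorname{mod}\widetilde{\mathcal A}\ge1/6$. It has area at most $1$, since it is disjoint from its lattice translates. Every loop separating its boundary components surrounds $f(Q)$, and so has length at least $2\operatorname{diam}f(Q)$. Hence $(2\operatorname{diam}f(Q))^2\le6$. $\square$

Theorem 3.4 follows, since $|x-y|\le|f(x)-f(y)|+|u(x)-u(y)|$. Applying it to the dual graph of an island gives $I_G(N)\le\log_\beta N+C$.

### C.2 Upper Bound for the Margin

**Proposition C.3.** $R_G(N)\le\log_\beta N+C$.

*Proof.* Let $S$ be a connected mask. The finite connected graph $\pi(\mathcal G(S))$ avoids the cone points. Choose a spanning tree $\tau_0$ of it and a cone point $P$. Join $P$ to the barycenter of an incident pixel, and continue along a simple path in the quotient dual graph of the full grid until it first meets $\tau_0$. This produces a tree $\tau\supset\tau_0$ whose only cone point is $P$.

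Lift $\tau$ to a tree $\tilde\tau$ rooted at $a\in V$, and let $\tilde\tau_0\subset\tilde\tau$ be the lift of $\tau_0$. The component $Q$ of $\pi^{-1}(\tau)$ containing $a$ is the union of the rotated copies of $\tilde\tau$ about $a$. Distinct components are at distance at least $c/N$. Apply Lemma C.2 with $O$ a small neighborhood of $Q$. Since $f$ commutes with $G$ and fixes $a$, we obtain
$$|f(z)-ga|\le2\quad(z\in g\tilde\tau_0),\qquad \sup_{x,y}|u(x)-u(y)|\le\log_\beta N+C.\tag{1}$$

The trees $g\tilde\tau_0$ partition the vertices of $\mathcal G(S)$. Let $\mathcal F$ be the set of $g\ne1$ such that an edge joins $\tilde\tau_0$ to $g\tilde\tau_0$. This set is symmetric, and it generates $G$ because $S$ is connected.

We claim that $|ga-a|\le C$ for $g\in\mathcal F$. Consider the path from $a$ to $ga$ through the two trees and the joining edge. Its projection runs from $P$ along a simple stem, around a simple cycle, and back along the stem. There are three cases, according to the number of cone points on the side of the cycle away from $P$.

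- If there are none, the cycle lifts to a closed curve, so $ga=a$.
- If there are two, the path lies in a closed disc whose only cone point is $P$. Again $ga=a$.
- If there is one, extend the stem to it on that side. Any two simple arcs joining the same two cone points and avoiding the third are isotopic (Farb and Margalit, 2012, Section 2.2). The extended stem is therefore isotopic to an alcove edge, and its lift ends at a vertex $b$ adjacent to $a$. The point $ga$ is obtained by rotating $a$ about $b$, so $|ga-a|\le2|a-b|$.

Thus $\mathcal F$ lies in a finite subset of $G$ that is independent of $S$ and $N$.

Now take $x,y\in S$. Up to an error $\varepsilon_N$, we may assume that they are barycenters, with $x\in g_0\tilde\tau_0$ and $y\in g_1\tilde\tau_0$. Choose a sequence of group elements from $g_0$ to $g_1$ whose images of $a$ follow $[g_0a,g_1a]$ with bounded steps. Successive quotients lie in a fixed finite set. They are words of bounded length in $\mathcal F$, uniformly over the finitely many possible generating sets $\mathcal F$.

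This gives a path from $x$ to $y$ through trees $g\tilde\tau_0$ and joining edges, with every $ga$ within $C$ of $[g_0a,g_1a]$. By (1), each point $z$ of these trees satisfies $f(z)=(1-t)f(x)+tf(y)+O(1)$ for some $t\in[0,1]$. Hence
$$z-\big((1-t)x+ty\big)=(1-t)\big(u(x)-u(z)\big)+t\big(u(y)-u(z)\big)+O(1).$$
The second bound in (1) completes the proof. $\square$

### C.3 Matching Examples

Let $\gamma$ and $v$ be as in Proposition 4.1. Fix $x\in\gamma$ and put $\lambda=e^{\sigma|v|/2}$.

**Lemma C.4.** *There is a homeomorphism $h$ of $\mathbb C$ commuting with $G$ such that $h(x)=x+v$ and $h^{\pm j}$ are $C\lambda^j$-Lipschitz for $j\ge0$. There is also a short polygonal arc $s\subset\Sigma$ ending at $\pi(x)$ such that the $h^j$-images of its lifts have bounded diameter for $j\ge0$.*

*Proof.* Push $\pi(x)$ around the projection of the piece of $\gamma$ from $x$ to $x+v$, keeping the cone points fixed.

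We recall the classical description of this mapping class. The double covers of $\Sigma$ branched at the three cone points and a moving fourth point form the Legendre family of tori over $\mathbb H/\Gamma(2)$. Along a closed geodesic of length $\ell$, the monodromy on first homology is the corresponding matrix of $\Gamma(2)$, up to sign. Its eigenvalues have absolute values $e^{\pm\ell/2}$. A mapping class fixing all four points is represented by the linear map that its matrix induces on the pillowcase $(\mathbb R^2/\mathbb Z^2)/\{\pm1\}$ (Farb and Margalit, 2012, Section 2.2).

Identify $\Sigma$ with the pillowcase by a piecewise linear homeomorphism sending the four points to the corners. Here $\ell=\sigma|v|$, so the linear representative $\bar h$ has stretch factor $\lambda$. It is isotopic to the identity relative to the cone points, with $\pi(x)$ following the chosen loop. Lifting this isotopy gives $h$, which commutes with $G$ and sends $x$ to $x+v$.

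The identification is bi-Lipschitz and $\pi$ preserves path lengths, so the Lipschitz bounds follow. Take for $s$ a short segment from the corner $\pi(x)$ in the contracting direction. $\square$

**Proposition C.5.** *Both $R_G(N)$ and $I_G(N)$ are at least $\log_\beta N-C$. For large $N$, the island can be chosen with trivial stabilizer.*

*Proof.* Choose a cone point of order $3$ for $p3$, and of order $2$ otherwise. Extend $s$ to a polygonal Jordan curve separating this cone point from the other two. Lift the curve from $x$, traversing $s$ last. The lift ends at $gx$, where the linear part $\rho$ of $g$ satisfies $|1-\rho|=\omega$.

Let $H$ be the part of the lift before $s$, and let $J$ be the first half of the lift of $s$. Then $H\cup J$ projects injectively to an arc. Attach a polygonal tree containing all three cone points to the $J$-end of this arc, disjoint from the arc otherwise.

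Let $X$ be the preimage of the resulting tree. The complement of that tree is a disc without cone points. Thus $X$ is the $1$-skeleton of a cell decomposition of the plane, and is connected. Write $X=H\cup J\cup Y$, where $Y$ is the closure of the remainder. Then $x+1\in Y$ and $\operatorname{dist}(H,Y)>0$, so
$$\operatorname{dist}(h^jH,h^jY)\ge c\lambda^{-j}.$$

For large $N$, take the largest $j$ with $c\lambda^{-j}>2\varepsilon_N$. Then $j=\log N/\log\lambda+O(1)$. We have $h^j(x)=x+jv$, whereas $h^jJ$ lies within bounded distance of $h^j(gx)=gx+j\rho v$. Their distance is therefore
$$j\omega|v|+O(1)=\frac{2\omega}{\sigma}\log N+O(1)=\log_\beta N+O(1).$$
By the bottleneck property, every path from $h^j(x)$ to $h^j(x)+1$ in the connected mask $S_N(h^jX)$ comes within $\varepsilon_N$ of $h^jJ$. This proves the margin bound.

All other $G$-images of $H$ lie in $Y$. Hence $h^jH$ lies in an island of $S_N(G\cdot h^jH)$ with trivial stabilizer. This island contains $h^j(x)$ and an endpoint of $h^jJ$, which proves the island bound. $\square$

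## Appendix D. The Bounded and Polynomial Regimes

**Lemma D.1.** *If the mirror normals span $\mathbb R^n$, then $R_G(N)$ and $I_G(N)$ are bounded.*

*Proof.* The reflections of $G$ generate a group $W$ with a compact chamber $Z$. This group acts simply transitively on the chambers, and the reflections in the facets of $Z$ form a minimal generating set (Bourbaki, 2002, Chapters IV–V). The continuous folding map $\mathbb R^n\to Z$ sends a mask $S$ onto $S\cap Z$.

Let $O$ be a component of $S$, moved by $W$ so that it meets the interior of $Z$. Its folded image is a connected subset of $S$ meeting $O$, so it equals $O\cap Z$. Let $W'$ be generated by the reflections in the facets of $Z$ that $O$ meets. Each generator fixes a point of $O$, so $W'$ preserves $O$. Following generic paths in $O$ from chamber to chamber shows that $O\subset W'Z$.

If $O$ is bounded, then $W'$ is finite. There are finitely many possible $W'$, so $\operatorname{diam}O\le C$.

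If $O=S$, then $W'=W$, and minimality shows that $S$ meets every facet. Thus $S$ is path-connected inside every chamber and links every pair of adjacent chambers. Any $x,y\in S$ can be joined inside the chambers meeting $[x,y]$. The margin is at most $\operatorname{diam}Z$. $\square$

**Lemma D.2.** *For every $G$, both $R_G(N)$ and $I_G(N)$ are $O(N^{n-1})$.*

*Proof.* An island is disjoint from its nonzero lattice translates. It therefore has $O(N^n)$ pixels, each of diameter $O(1/N)$.

For a connected mask, lift a spanning tree of $\mathcal G(S)/\Lambda$ to a tree $\tau$. Its diameter is at most $r=CN^{n-1}$. The vectors $v\in\Lambda$ for which an edge joins $\tau$ to $\tau+v$ have length at most $3r$. They form a symmetric generating set of $\Lambda$.

To join $x\in\tau$ to $y\in\tau+b$, write $b=v_1+\dots+v_m$ with such vectors. The Steinitz lemma says that vectors of norm at most $1$ in $\mathbb R^n$ with sum zero can be ordered so that all partial sums have norm at most $n$ (Grinberg and Sevast'yanov, 1980). Apply it to the vectors $(v_i-b/m)/(6r)$. In the resulting order, the partial sums of the $v_i$ stay within $6nr$ of $[0,b]$. The corresponding translates of $\tau$ and their joining edges contain a path within $O(r)$ of $[x,y]$. $\square$

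A **tube** is a bi-Lipschitz embedding $\Psi:\mathbb R\times[0,1]^{n-1}\to\mathbb R^n$ satisfying $\Psi(t+1,z)=\Psi(t,z)+v$ for some nonzero $v\in\Lambda$, whose image is disjoint from its images under $G\setminus\mathbb Zv$. By periodicity, distinct images are a positive distance apart.

**Lemma D.3.** *If the mirror normals do not span $\mathbb R^n$ and $G$ is not a triangle group, then a tube exists.*

*Proof.* For $n=2$, these are the seven groups in the last row of Theorem 3.3. Choose a primitive $v\in\Lambda$ parallel to the mirrors if there are any, parallel to a glide axis for $pg$ and $p2gg$, and arbitrarily for $p1$ and $p2$.

The point group preserves $\mathbb Rv$, so $G$ permutes the lines parallel to $v$ discretely. The stabilizer of a generic such line acts trivially on the transverse coordinate. No mirror is perpendicular to $v$, so this stabilizer is $\mathbb Zv$. A thin strip around the line is a tube.

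For $n\ge3$, the vectors parallel to all mirrors form a nonzero subspace. It is the common fixed space of a set of lattice automorphisms, so it contains a nonzero $v\in\Lambda$. A generic line parallel to $v$ misses all mirrors and all fixed subspaces of codimension at least two. It projects to a closed curve in the manifold part of $\mathbb R^n/G$.

Since $n\ge3$, a small smooth perturbation makes this curve embedded. Its holonomy is the translation $v$, so its normal bundle is orientable and hence trivial. A tubular neighborhood lifts to a tube. $\square$

**Lemma D.4.** *If a tube exists, then $R_G(N)$ and $I_G(N)$ are at least $cN^{n-1}$ for large $N$.*

*Proof.* For $M\ge3$, let $\eta:[0,m]\to[0,1]^{n-1}$ be a self-avoiding path in the grid $M^{-1}\mathbb Z^{n-1}$, traversing one edge per unit time. Choose it to visit all interior grid points row by row and to meet the boundary exactly at its two endpoints. Then $m=(M-1)^{n-1}+1$.

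Put $\alpha(t)=\Psi(t,\eta(t))$. We have $|\eta(t)-\eta(t')|\ge c/M$ whenever $|t-t'|\ge1/2$. Hence $\alpha$ is at distance at least $c/M$ from all its other $G$-images. Its diameter is at least $m|v|-C$. Take $M$ to be the integer part of a sufficiently small multiple of $N$. Rasterizing the orbit of $\alpha$ gives the island bound.

Let $X$ consist of this orbit and the complement of the interiors of all the tubes. The boundary of each tube, together with the arcs inside it, is path-connected. Therefore $X$ is path-connected.

Apply the bottleneck property with $H=\alpha[1,m-1]$, with $J$ the two remaining pieces of $\alpha$, and with $Y$ the rest of $X$. Every path in $S_N(X)$ from $\alpha(m/2)$ to $\alpha(m/2)+v$ passes near $J$. This set is at distance at least $m|v|/2-C$ from the segment joining the two points. $\square$

*Proof of Theorems 3.3 and 3.5.* The planar groups with mirrors in two directions are exactly those in the first row of Theorem 3.3. Lemma D.1 gives all the bounded cases, Appendix C treats the triangle groups, and Lemmas D.2–D.4 give the remaining cases. $\square$

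## Appendix E. Supercell Tests and Applications

*Proof of Proposition 3.1.* The first assertion of (a) holds because $\Omega$ is convex. For the second, every unit cell meets $S$, and any two touching cells lie in a lattice translate of $\Omega$. Join $x$ to $y$ through points of $S$ in the successive cells met by $[x,y]$.

For (b), translate the window so that its corner cell is $(i-1,j)$ or $(i,j-1)$. This shows that every point of $S$ in cell $(i,j)$ can be joined to each of those two cells inside a $2\times2$ block. Thus $S$ contains paths following any leftward and downward lattice path within distance $2$ in each coordinate.

Let $x,y\in S$ lie in touching cells. From $x$, go $8$ cells left and then $16$ down. From $y$, go $8$ cells down and then $16$ left. The second legs cross a common rectangle in transverse directions, so they meet. Hence $x$ and $y$ are joined by a path of bounded diameter, and we conclude as in (a). $\square$

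*Proof of Corollary 5.1.* The period is $2\sqrt m$. After rescaling, apply Theorem 3.4 to the interior of the tile and its dual graph, with $\varepsilon=1/(4\sqrt m)$. This gives the upper bound.

For $m=N^2$, use squares of side $1/(2N)$. Extend the island of Proposition C.5 to a maximal edge-connected set of pairwise inequivalent pixels. This set meets every orbit. Otherwise, some pixel of a missing orbit would be adjacent to a pixel of a represented orbit, and a suitable image of it could be added. We obtain a fundamental domain with $N^2$ squares and diameter at least $2N(\log_{\beta_{p4}}N-C)$ pixel sides. $\square$

*Proof of Corollary 5.2.* Let $c_*$ be the supremum of the levels $c$ for which all components of $\{F<c\}$ are bounded.

Suppose that $c_*<c'<c$. An unbounded component of $\{F<c'\}$ contains two distant points that are arbitrarily close modulo $\Lambda$. Hence $\{F<c\}$ contains a path from a point to a nonzero lattice translate of it. Repeating this path gives a periodic curve within bounded distance of a line. Its $G$-images run in at least two directions and cut the plane into bounded pieces. So all components of $\{F>c\}$ are bounded.

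Each component of $\{|F-c_*|\ge\Delta\}$ therefore lies in a bounded component of $\{|F-c_*|>\Delta/2\}$, at distance at least $\Delta/(2L)$ from its boundary. Apply Theorem 3.4. $\square$

*Proof of Corollary 5.3.* The ring $\Lambda=\mathbb Z[\zeta]$ is a principal ideal domain. For each large $M$, the pigeonhole principle gives coprime $p,q\in\Lambda$ with
$$0<T:=|q|\le M,\qquad |q\xi-p|\le C/M .$$
Since $\xi\notin\mathbb Q(\zeta)$, we have $T\to\infty$ as $M\to\infty$.

Put $F^q(z)=F_1(z)+F_2(pz/q)$. The function $z\mapsto F^q(qz)$ is $G$-invariant and $CT$-Lipschitz. By Corollary 5.2, there is a level $c_q$ such that all components of $\{|F^q-c_q|\ge1/T\}$ have diameter less than $r=C_1T\log T$.

Fix $z_0$. Since $p\Lambda+q\Lambda=\Lambda$, there is $z_1\in z_0+\Lambda$ such that $pz_1/q$ is within $C/T$ of $\xi z_0+a$ modulo $\Lambda$. For $|z|\le r$, it follows that
$$|F(z_0+z)-F^q(z_1+z)|\le C\Big(\frac1T+\frac r{T^2}\Big)\le\frac{C_2\log T}{T}.$$

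Set $\delta_q=(1+C_2\log T)/T$. Suppose that the component of $\{|F-c_q|\ge\delta_q\}$ through $z_0$ reaches distance $r$ from $z_0$. It then contains a continuum in the closed disc of radius $r$ joining $z_0$ to the boundary circle. Translating by $z_1-z_0$ places this continuum in $\{|F^q-c_q|\ge1/T\}$, a contradiction. Thus all components of $\{|F-c_q|\ge\delta_q\}$ have diameter at most $r$.

Any two of the intervals $[c_q-\delta_q,c_q+\delta_q]$ intersect. Otherwise, for some $c$, both $\{F\le c\}$ and $\{F\ge c\}$ would have uniformly bounded components. This is impossible: if two closed sets cover a square, one contains a continuum joining opposite sides.

The intervals therefore have a common point $c_0$. The first assertion follows by taking $\Delta_s=2\delta_q$ along a sequence with $T\to\infty$.

By the Borel–Cantelli lemma, almost every $\xi$ satisfies $|q\xi-p|\ge c_\nu|q|^{-1-\nu}$ for every $\nu>0$ and all $p,q\in\Lambda$ with $q\ne0$. For such $\xi$, we have $T=M^{1-o(1)}$. Given $\nu>0$, choose $M=|c-c_0|^{-1-\nu}$. For $c$ close to $c_0$, this gives $2\delta_q\le|c-c_0|$ and $r\le C_1M\log M$, which proves the second assertion. $\square$
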